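# Smoothed Complexity of ADMM for Nonseparable Nonconvex Problems in Terms of the Semiconvexity Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the alternating direction method of multipliers (ADMM) for a linearly constrained nonconvex model with a coupled objective, after adding a random linear term with independent uniform or Gaussian entries of scale $\sigma$. The first block, in $\mathbb R^n$, is lower semicontinuous. The remaining terms satisfy a Lipschitz gradient condition, and the penalty $\beta$ exceeds an explicit threshold. No Kurdyka–Łojasiewicz inequality is assumed. Suppose that adding $\frac12\sum_i\omega_ix_i^2$, with $\omega_1\ge\dots\ge\omega_n\ge0$, makes the objective convex on the feasible set, and put
$$\mathcal K=\frac{\beta R}{\sigma}\prod_{i=1}^{n-1}\Big(1+\frac{2\omega_iR}{\sigma}\Big).$$
Below an explicit residual level, the expected number of iterations spent in $[-R,R]^n$ on each binary digit of the residual is at most $10^4n^3\mathcal K$, even if the starting point is chosen after the perturbation. For this quantity and every spectrum with $\omega_1<\beta$, the bound is optimal up to a factor $O(n^3)$. On bounded domains, ADMM therefore has polynomial smoothed complexity, logarithmic in the accuracy, when the number of nonconvex directions is fixed. Without semiconvexity the upper bound holds with $\omega_i=3\beta/2$, and the resulting $n$-th power of $\beta R/\sigma$ is necessary even from a fixed starting point.

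**Key words:** *alternating direction method of multipliers, smoothed analysis, semiconvex function, coupled objective function, iteration complexity*

**Mathematics Subject Classification:** *90C26, 90C60, 65K10, 49J52*

## 1 Introduction

This paper concerns the cost of finding a critical point of
$$\min\ f_1(x)+f_2(y)+H(x,y)-\langle c,x\rangle\qquad\text{s.t.}\quad Ax+y=b. \tag{1.1}$$
Here $f_1:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, $f_2$ and $H$ are smooth, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The vector $c$ represents noise in the cost. We write $G(x,y):=f_2(y)+H(x,y)$. With the augmented Lagrangian
$$\mathcal L_\beta(x,y,\lambda):=f_1(x)-\langle c,x\rangle+G(x,y)-\langle\lambda,Ax+y-b\rangle+\frac\beta2\|Ax+y-b\|^2, \tag{1.2}$$
the ADMM is
$$\begin{cases}x^{k+1}\in\operatorname{argmin}_x\mathcal L_\beta(x,y^k,\lambda^k),\\ y^{k+1}\in\operatorname{argmin}_y\mathcal L_\beta(x^{k+1},y,\lambda^k),\\ \lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+y^{k+1}-b).\end{cases} \tag{1.3}$$

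Guo, Han and Wu [11] proved that bounded sequences of (1.3) converge when $f_1$ is semiconvex, $A$ is injective, $\beta$ is large and $\mathcal L_\beta$ has the Kurdyka–Łojasiewicz (KL) property. Related results appear in [12, 15, 19]. As in [3], their rate depends on the exponent and constant of the KL inequality at the unknown limit, so it does not give an iteration bound in advance. The general bounds that can be evaluated in advance have order $\varepsilon^{-2}$ for a residual $\varepsilon$ [13]. In high dimension this order is optimal for first-order methods on smooth nonconvex functions [5].

Smoothed analysis [18] asks how much of the worst case survives a small random perturbation. For almost every linear perturbation, the critical points of a lower-$C^2$ function satisfy strict complementarity [8], and those of a semialgebraic function are strongly regular [7]. These results are qualitative. Quantitative results are known for matrix games [2], for gradient and Newton-type methods on perturbed convex functions [6], and, with different algorithms, for low-rank quasi-concave minimization [14]. We know of no published counterpart for (1.3) on general nonconvex problems.

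In [11], semiconvexity serves to obtain a descent inequality. We show that it also determines the smoothed complexity. Let
$$F(x):=f_1(x)+G(x,b-Ax),\qquad F_c(x):=F(x)-\langle c,x\rangle.$$
Suppose that $F+\frac12\sum_i\omega_ix_i^2$ is convex, where $\omega_1\ge\dots\ge\omega_n\ge0$, and define
$$\mathcal K:=\frac{\beta R}{\sigma}\prod_{i=1}^{n-1}\Big(1+\frac{2\omega_iR}{\sigma}\Big). \tag{1.4}$$
We count iterations in the cube $[-R,R]^n$. As is customary for local search [9], the starting point and the choices among minimizers may depend on $c$. Under the Lipschitz, penalty and noise conditions of Assumption 3.1, we prove the following.

1. Below an explicit residual level, each binary digit of the residual costs at most $10^4n^3\mathcal K$ iterations in expectation (Theorem 3.6). For arbitrary lower semicontinuous $f_1$, this holds with $\omega_i=3\beta/2$.

2. For $n\ge2$ and every spectrum with $\omega_1<\beta$, some instance asymptotically costs at least $\mathcal K/120$ iterations per digit in expectation (Theorem 4.2). Thus the product in (1.4) is correct, including its constant $2$.

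3. For $n\ge2$ and $\beta R\ge30n\sigma$, some lower semicontinuous instance asymptotically costs at least $3\lfloor\beta R/(30\sigma)\rfloor^n$ iterations per digit from one fixed starting point, for almost every $c\in[-\sigma,\sigma]^n$ (Theorem 4.3).

In particular, convex directions cost only a polynomial factor. For convex blocks joined by a nonconvex coupling of fixed rank, with a bounded domain and Gaussian noise, the expected number of iterations is polynomial in $n$ and $1/\sigma$ and linear in $\log(1/\varepsilon)$ (Corollary 3.7 and Remark 3.8).

The proof combines descent estimates of the kind used in [4, 11, 13] with Minty's parametrization of monotone graphs [16], whose measure-theoretic use appears in [1, 8]. The additional step is a packing argument in the metric of the semiconvexity matrix, which loses no factor exponential in $n$.

Section 2 collects the tools. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 treats the proximal gradient method, and Section 6 concludes.

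## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, $\log$ is the logarithm to base $2$, and $\partial$ is the limiting subdifferential [17]. For $\Omega\succeq0$ we write $\|x\|_\Omega^2:=\langle x,\Omega x\rangle$. We fix $R,\sigma>0$ and set $X:=[-R,R]^n$.

**Definition 2.1.** A proper function $F$ is *$\Omega$-semiconvex* if $F+\frac12\|\cdot\|_\Omega^2$ is convex. For any proper $F$, let $\Gamma_\Omega(F)$ be the set of pairs $(x,\xi)$ with $x\in\operatorname{dom}F$ and
$$F(u)\ge F(x)+\langle\xi,u-x\rangle-\tfrac12\|u-x\|_\Omega^2\qquad\text{for all }u. \tag{2.1}$$

The set $\Gamma_\Omega(F)$ increases with $\Omega$, and its pairs satisfy $\xi\in\partial F(x)$. If $F$ is $\Omega$-semiconvex, it is the whole graph of $\partial F$.

The next lemma is a form of Minty's parametrization. It uses Kirszbraun's theorem [10, 2.10.43]: a nonexpansive map from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space.

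**Lemma 2.2.** *Let $\Omega\succ0$ and $\|\cdot\|_*:=\|\cdot\|_{\Omega^{-1}}$. For $(x,\xi),(x',\xi')\in\Gamma_\Omega(F)$, put $\zeta=\xi+2\Omega x$ and $\zeta'=\xi'+2\Omega x'$. Then*
$$\|x-x'\|_\Omega\le\|\zeta-\zeta'\|_*. \tag{2.2}$$
*Moreover, there is a map $V:\mathbb R^n\to\mathbb R^n$, nonexpansive for $\|\cdot\|_*$, such that $V(\xi+2\Omega x)=\xi$ for all $(x,\xi)\in\Gamma_\Omega(F)$.*

*Proof.* Adding two instances of (2.1) gives $\langle\xi-\xi',x-x'\rangle\ge-\|x-x'\|_\Omega^2$. Hence $\langle\zeta-\zeta',x-x'\rangle\ge\|x-x'\|_\Omega^2$, which implies (2.2). Also,
$$\|\zeta-\zeta'\|_*^2=\|\xi-\xi'\|_*^2+4\langle\xi-\xi',x-x'\rangle+4\|x-x'\|_\Omega^2\ge\|\xi-\xi'\|_*^2.$$
Thus $\zeta\mapsto\xi$ is well defined and nonexpansive, and Kirszbraun's theorem applies. □

We also use the standard estimate for a function $h$ with $\ell$-Lipschitz gradient:
$$|h(u)-h(x)-\langle\nabla h(x),u-x\rangle|\le\tfrac\ell2\|u-x\|^2. \tag{2.3}$$

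## 3 Smoothed Complexity

Throughout this section the following conditions are in force.

**Assumption 3.1.**

(i) *$f_1$ is proper and lower semicontinuous, and $\|A\|\le1$.*

(ii) *$\nabla G$ is $L$-Lipschitz, and $\|\nabla_yG(x,y)-\nabla_yG(x',y)\|\le L\|A(x-x')\|$ for all $x,x',y$.*

(iii) *$\beta\ge\max\{10L,\sigma/R\}$.*

(iv) *$\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$ with $\omega_1\ge\dots\ge\omega_n\ge0$, and either* (a) *$F$ is $\Omega$-semiconvex, or* (b) *$\Omega=\frac32\beta I$.*

(v) *The entries of $c$ are independent. Their common density $p$ is either uniform on $[-\sigma,\sigma]$ or the Gaussian density $p(t)=\frac1{2\sigma}\exp(-\frac{\pi t^2}{4\sigma^2})$.*

**Remark 3.2.** The bound on $\|A\|$ is obtained by rescaling $x$. If $A^TA\succeq\mu I$ with $\mu>0$, as in [11], the second part of (ii) follows from the first after replacing $L$ by $L/\sqrt\mu$. Condition (ii) also allows wide matrices $A$ when $H$ depends on $x$ through $Ax$. Unlike [11], we require a global Lipschitz constant. Alternative (iv)(b) places no restriction on $f_1$.

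In the Gaussian case any semiconvexity matrix $\Omega\succeq0$ is allowed. Indeed, an orthogonal change of $x$ diagonalizes $\Omega$ and preserves the other conditions, and the resulting cube contains the Euclidean ball of radius $R$.

The optimality conditions of (1.3) give, for $k\ge1$,
$$\begin{cases}A^T\lambda^k+c+\beta A^T(y^k-y^{k-1})-\nabla_xG(x^k,y^{k-1})\in\partial f_1(x^k),\\ \lambda^k=\nabla_yG(x^k,y^k).\end{cases} \tag{3.1}$$
A *run* is a sequence satisfying (1.3) with $x^0\in\operatorname{dom}f_1$ and $\lambda^0=\nabla_yG(x^0,y^0)$. By (3.1), every ADMM sequence becomes a run when its first term is discarded. Define
$$r^k:=Ax^k+y^k-b,\qquad d_k:=\|y^k-y^{k-1}\|,$$
$$s_k:=\big(d_k^2+\|r^{k-1}\|^2\big)^{1/2},\qquad \Psi_k:=\mathcal L_\beta(x^k,y^k,\lambda^k)+\tfrac\beta2\|r^k\|^2.$$
We call $s_k$ the *residual*.

**Lemma 3.3.** *Every run satisfies, for $k\ge1$, the inequalities $\|r^k\|\le s_k/4$ and*
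$$\Psi_k\le\Psi_{k-1}-\tfrac\beta3s_k^2, \tag{3.2}$$
$$F_c(x^k)\le\Psi_k\le F_c(x^k)+\tfrac\beta{12}s_k^2. \tag{3.3}$$

*Proof.* We have $A(x^k-x^{k-1})=r^k-r^{k-1}-(y^k-y^{k-1})$. By (3.1) and Assumption 3.1(ii),
$$\beta\|r^k\|=\|\lambda^k-\lambda^{k-1}\|\le L\big(2d_k+\|r^k\|+\|r^{k-1}\|\big).$$
Since $\beta\ge10L$, it follows that
$$\|r^k\|\le\frac{2d_k+\|r^{k-1}\|}{9}\le\frac{\sqrt5}{9}s_k\le\frac{s_k}{4}.$$

The $x$-step does not increase $\mathcal L_\beta$. The $y$-subproblem is $(\beta-L)$-strongly convex, so the $y$-step decreases $\mathcal L_\beta$ by at least $\frac9{20}\beta d_k^2$. The multiplier step increases it by $\beta\|r^k\|^2$. Therefore
$$\Psi_k-\Psi_{k-1}\le\beta\Big(-\tfrac9{20}d_k^2-\tfrac12\|r^{k-1}\|^2+\tfrac32\|r^k\|^2\Big)\le\beta\Big(-\tfrac9{20}+\tfrac3{32}\Big)s_k^2,$$
which gives (3.2). Finally,
$$\Psi_k-F_c(x^k)=G(x^k,y^k)-\langle\nabla_yG(x^k,y^k),r^k\rangle-G(x^k,y^k-r^k)+\beta\|r^k\|^2.$$
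By (2.3), this lies between $(\beta-L/2)\|r^k\|^2$ and $(\beta+L/2)\|r^k\|^2$. This proves (3.3). □

By (3.1) and Lemma 3.3, an iterate with $s_k\le\varepsilon$ violates the constraint by at most $\varepsilon/4$. It satisfies the stationarity condition in $x$ up to $1.1\beta\varepsilon$, and that in $y$ exactly.

**Lemma 3.4.** *For every run and every $k\ge1$ there is a vector $\xi^k$ such that*
$$(x^k,\xi^k)\in\Gamma_\Omega(F),\qquad\|\xi^k-c\|\le\tfrac32\beta s_k. \tag{3.4}$$

*Proof.* Write $F_c(x)=\mathcal L_\beta(x,y^{k-1},\lambda^{k-1})+h(x)$, where
$$h(x):=G(x,b-Ax)-G(x,y^{k-1})+\langle\lambda^{k-1},Ax+y^{k-1}-b\rangle-\tfrac\beta2\|Ax+y^{k-1}-b\|^2.$$
The gradient of $h$ is Lipschitz with constant $3L+\beta\le\frac32\beta$. Put $\xi^k:=c+\nabla h(x^k)$. Since $x^k$ minimizes $\mathcal L_\beta(\cdot,y^{k-1},\lambda^{k-1})$, inequality (2.3) gives $(x^k,\xi^k)\in\Gamma_{(3\beta/2)I}(F)$. This is the required membership in case (b). It implies $\xi^k\in\partial F(x^k)$, which settles case (a).

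With $\bar y:=y^k-r^k$, we have
$$\nabla h(x^k)=\nabla_xG(x^k,\bar y)-\nabla_xG(x^k,y^{k-1})+A^T\big(\lambda^k-\nabla_yG(x^k,\bar y)\big)+\beta A^T(y^k-y^{k-1}).$$
By (3.1), its norm is at most $(\beta+L)d_k+2L\|r^k\|\le\frac32\beta s_k$. □

The set $\Gamma_\Omega(F)$ does not depend on $c$. The runs of all the perturbed problems therefore lie on one $n$-dimensional graph, and the next lemma shows that a slow run occupies a large volume of it. Set
$$\varepsilon_0:=\frac{2\sigma}{3\beta n^{5/2}}.$$

**Lemma 3.5.** *For each $\eta\in(0,\varepsilon_0]$ there is a Borel function $M_\eta$ with $\mathbb E\,M_\eta(c)\le10^4n^3\mathcal K$ such that, for every $c$ and every run,*
$$\#\{k\ge1:\ x^k\in X,\ \eta/2<s_k\le\eta\}\le M_\eta(c).$$

*Proof.* We may assume $\omega_n\le\frac32\beta$, because otherwise alternative (b) gives a smaller $\mathcal K$. Put
$$\hat\omega_i:=\omega_i+\frac{\sigma}{2nR},\qquad\hat\Omega:=\operatorname{diag}(\hat\omega_i),\qquad\varrho:=\frac{3\beta\eta}{2\sqrt{\hat\omega_n}}.$$
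Then
$$\frac\sigma{2nR}\le\hat\omega_n\le2\beta,\qquad\varrho\le\frac{\sqrt{2\sigma R}}{n^2}. \tag{3.5}$$
Let $V$ and $\|\cdot\|_*$ be given by Lemma 2.2 for $\hat\Omega$, and let $v(t)$ be the volume of a $\|\cdot\|_*$-ball of radius $t$.

Fix $c$ and a run, and let $I$ be the set of indices to be counted. For $k\in I$, let $B_k$ be the closed $\|\cdot\|_*$-ball of radius $n\varrho$ about $\zeta^k:=\xi^k+2\hat\Omega x^k$. By (3.4), $V(\zeta^k)=\xi^k$ and $\|\xi^k-c\|_*\le\varrho$.

*Step 1: the balls have bounded overlap.* Suppose that $q$ of them share a point. Let $i$ and $j$ be the smallest and largest of their indices. By (2.2), $\|x^i-x^j\|_{\hat\Omega}\le2n\varrho$. Applying (2.1) at $x^i$ gives
$$F_c(x^i)-F_c(x^j)\le2n\varrho^2+2n^2\varrho^2\le4n^2\varrho^2.$$
By (3.2) and (3.3),
$$(q-1)\frac{\beta\eta^2}{12}\le\Psi_i-\Psi_j\le\frac{\beta\eta^2}{12}+4n^2\varrho^2.$$
Using (3.5), we conclude that
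$$q\le2+\frac{108n^2\beta}{\hat\omega_n}\le\bar q:=\frac{112n^2\beta}{\hat\omega_n}.$$

*Step 2: the balls lie in a set independent of the run.* Let $\zeta\in B_k$. Nonexpansiveness gives $\|V(\zeta)-c\|_*\le(n+1)\varrho$. We also have $\|\zeta-c-2\hat\Omega x^k\|_*\le(n+1)\varrho$. Since $x^k\in X$, this yields
$$|\zeta_i-c_i|\le h_i:=2\hat\omega_iR+(n+1)\varrho\sqrt{\hat\omega_i},\qquad i=1,\dots,n.$$
Consider the closed set
$$E:=\{(\zeta,c):\ \|V(\zeta)-c\|_*\le(n+1)\varrho,\ \ |\zeta_i-c_i|\le h_i\text{ for all }i\}.$$
Integrating the sum of the characteristic functions of the $B_k$ gives
$$\#I\le M_\eta(c):=\frac{\bar q}{v(n\varrho)}\operatorname{vol}\{\zeta:(\zeta,c)\in E\}.$$

*Step 3: averaging over $c$.* The density $p$ is even, nonincreasing on $[0,\infty)$, and has $p(0)=1/(2\sigma)$. Hence
$$\int_{\mathbb R}\ \sup_{|t-z|\le h}p(t)\,dz=1+\frac h\sigma.$$
For fixed $\zeta$, the section $\{c:(\zeta,c)\in E\}$ has volume at most $v((n+1)\varrho)$. Integrating first in $c$, we obtain
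$$\mathbb E\,M_\eta\le\bar q\,\Big(1+\frac1n\Big)^n\prod_{i=1}^n\Big(1+\frac{h_i}\sigma\Big). \tag{3.6}$$

Since $\sigma+2\hat\omega_iR\ge\sqrt{8\sigma R\hat\omega_i}$, the bound on $\varrho$ in (3.5) gives
$$1+\frac{h_i}\sigma\le\Big(1+\frac1n\Big)\Big(1+\frac{2\hat\omega_iR}\sigma\Big).$$
For $i<n$ we use $1+2\hat\omega_iR/\sigma\le(1+1/n)(1+2\omega_iR/\sigma)$. For $i=n$ we use
$$\frac\beta{\hat\omega_n}\Big(1+\frac{2\hat\omega_nR}\sigma\Big)\le(2n+2)\frac{\beta R}\sigma\le4n\frac{\beta R}\sigma.$$
Substitution in (3.6) yields $\mathbb E\,M_\eta\le448e^3n^3\mathcal K\le10^4n^3\mathcal K$. □

For $0<\varepsilon<\varepsilon_0$, define
$$N(\varepsilon):=\sup_{\text{runs}}\ \#\{k\ge1:\ x^k\in X,\ \varepsilon<s_k\le\varepsilon_0\}.$$
This is a function of $c$. Our upper bounds come from measurable majorants and our lower bounds from measurable minorants, so expectations of such suprema may be read as either outer or inner expectations.

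**Theorem 3.6.** *Under Assumption 3.1, for $0<\varepsilon<\varepsilon_0$,*
$$\mathbb E\,N(\varepsilon)\le10^4n^3\mathcal K\,\Big\lceil\log\frac{\varepsilon_0}\varepsilon\Big\rceil. \tag{3.7}$$
*Moreover,*
$$\mathbb E\ \sup_{\text{runs}}\ \sum_{k:\ x^k\in X,\ s_k\le\varepsilon_0}s_k\le2\cdot10^4n^3\mathcal K\,\varepsilon_0. \tag{3.8}$$

*Proof.* Let $\eta_j:=2^{-j}\varepsilon_0$. By Lemma 3.5, $N(\varepsilon)$ is at most the sum of $M_{\eta_j}(c)$ over $0\le j<\lceil\log(\varepsilon_0/\varepsilon)\rceil$. The sum in (3.8) is at most $\sum_{j\ge0}\eta_jM_{\eta_j}(c)$. Taking expectations proves both claims. □

A run with all $x^k$ in $X$ has only finitely many residuals above $\varepsilon_0$, by (3.2), (3.3) and lower semicontinuity. When $A$ is injective, the whole step in $(x,y,\lambda)$ is $O(s_k)$. Thus (3.8) is an explicit, averaged counterpart of the finite length property in [11, Theorem 3.6].

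We next bound the total cost. For a given starting point, let $T(\varepsilon)$ be the supremum, over the runs from that point, of the first index $k$ with $s_k\le\varepsilon$.

**Corollary 3.7.** *Suppose in addition that $\operatorname{dom}f_1\subseteq X$. Fix $x^0\in\operatorname{dom}f_1$, and take $y^0=b-Ax^0$ and $\lambda^0=\nabla_yG(x^0,y^0)$. With $\Delta:=F(x^0)-\min F$ and $0<\varepsilon<\varepsilon_0$,*
$$\mathbb E\,T(\varepsilon)\le1+\frac{7n^5\beta(\Delta+2nR\sigma)}{\sigma^2}+10^4n^3\mathcal K\Big\lceil\log\frac{\varepsilon_0}\varepsilon\Big\rceil.$$

*Proof.* The subproblems are solvable, by compactness for $x$ and by strong convexity for $y$. Here $\Psi_0=F_c(x^0)$. By (3.2) and (3.3), at most $3(\Delta+2R\|c\|_1)/(\beta\varepsilon_0^2)$ indices have $s_k>\varepsilon_0$. Now use $\mathbb E\|c\|_1\le n\sigma$ and (3.7). □

**Remark 3.8.** The following models illustrate the bound. In the first two we take Gaussian noise, so that Remark 3.2 applies.

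(i) *Coupling of low rank.* Let $f_1$ and $f_2$ be convex. Let $H(x,y)=H_0(Bx+Cy)$ have an $L$-Lipschitz gradient, where $B$ and $C$ have $d$ rows. Then $H(x,b-Ax)$ has a $2L$-Lipschitz gradient and is constant along $\ker(B-CA)$. We may take $\Omega$ to be $2L$ times an orthogonal projector of rank at most $d$, which gives
$$\mathcal K\le\frac{\beta R}\sigma\Big(1+\frac{4LR}\sigma\Big)^d.$$

(ii) *Few constraints.* Let $f_1$ be convex and let $G$ depend on $x$ only through $Ax$, as in sharing problems with many agents. The same bound holds with $d=m$, without any convexity of $f_2$ or $H$.

(iii) *Semiconvex penalties.* Let $G$ be convex and let $f_1$ be $\omega I$-semiconvex, as in the SCAD-$\ell_2$ model of [11, Remark 3.1]. Then $\mathcal K\le(\beta R/\sigma)\exp(2n\omega R/\sigma)$.

## 4 Lower Bounds

All instances in this section have $n\ge2$, $f_2=H=0$, $A=-I$ and $b=0$. From $y^0=x^0$ and $\lambda^0=0$, the scheme (1.3) keeps $y^k=x^k$ and $\lambda^k=0$. It becomes
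$$x^{k+1}\in\operatorname{argmin}_x\Big\{f_1(x)-\langle c,x\rangle+\frac\beta2\|x-x^k\|^2\Big\},\qquad s_k=\|x^k-x^{k-1}\|. \tag{4.1}$$
We write $x=(u,t)$ and $c=(c',c_n)$ with $u,c'\in\mathbb R^{n-1}$, and set $\Omega':=\operatorname{diag}(\omega_1,\dots,\omega_{n-1})$.

The first construction contains many nearly flat segments, each matched to a short interval of values of $c_n$.

**Lemma 4.1.** *Let $\omega_1<\beta$, $0<\alpha<1$, $\delta>0$ and $\theta_j=\theta_0+j\delta$. Let $g$ be lower semicontinuous and $(1-\alpha)\Omega'$-semiconvex, with domain in $[-R,R]^{n-1}$. Let $C_0,\dots,C_{M-1}\subseteq\operatorname{dom}g$ be nonempty compact sets such that*
$$|j-j'|\,\delta R\le\tfrac\alpha2\|v-v'\|_{\Omega'}^2\qquad(v\in C_j,\ v'\in C_{j'}). \tag{4.2}$$
*For $0\le t\le R$, define*
$$f_1(u,t):=g(u)+\frac{\delta t^2}{2R}+\max_j\ \max_{v\in C_j}\Big\{\theta_jt-\frac\alpha2\|u-v\|_{\Omega'}^2\Big\},$$
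*and let $f_1=+\infty$ for other $t$. Then $f_1$ is lower semicontinuous and $\Omega$-semiconvex, with domain in $X$. Suppose that*
$$\theta_j<c_n<\theta_j+\delta\qquad\text{and}\qquad c'\in\partial g(v)\ \text{ for some }v\in C_j. \tag{4.3}$$
*Then the run from $(v,0)$ gives*
$$\liminf_{\varepsilon\downarrow0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{\beta R\ln2}\delta.$$

*Proof.* The maximum is continuous. After adding $\frac\alpha2\|u\|_{\Omega'}^2$, it is a maximum of affine functions of $(u,t)$. This proves the assertions about $f_1$.

Let $v$ be as in (4.3). By (4.2), $f_1(v,t)=g(v)+\theta_jt+\delta t^2/(2R)$ on $[0,R]$. Keeping only the term $(j,v)$ in the maximum, and applying (2.1) to $g$, we get
$$f_1(u,t)\ge f_1(v,t)+\langle c',u-v\rangle-\tfrac12\|u-v\|_{\Omega'}^2.$$
Since $\omega_1<\beta$, a step of (4.1) from $(v,t_k)$ keeps $u=v$.

Let $t^*:=R(c_n-\theta_j)/\delta\in(0,R)$. The remaining scalar minimization gives
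$$t^*-t_k=t^*\Big(1+\frac\delta{\beta R}\Big)^{-k}.$$
Hence $s_k$ is a positive geometric sequence with the same ratio. The conclusion follows from $1/\log(1+z)\ge(\ln2)/z$. □

**Theorem 4.2.** *Let $n\ge2$, $\beta R\ge\sigma$ and $\beta>\omega_1\ge\dots\ge\omega_n\ge0$.*

(i) *For either law of $c$, there is a semialgebraic instance satisfying Assumption 3.1 with alternative* (a) *such that*
$$\liminf_{\varepsilon\downarrow0}\frac{\mathbb E\,N(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{\mathcal K}{120}.$$

(ii) *There is such an instance for which almost every $c\in[-\sigma,\sigma]^n$ satisfies*
$$\liminf_{\varepsilon\downarrow0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{\beta R}{3\sigma}\prod_{i=1}^{n-1}\Big(1+\Big\lfloor\frac{\omega_iR}{2\sigma}\Big\rfloor\Big).$$

*Proof.* We apply Lemma 4.1 with $g(u)=\sum_{i<n}g_i(u_i)$, built from integers $J_i\ge0$. If $J_i=0$, let $g_i$ be $0$ at the single node $0$ and $+\infty$ elsewhere, so that $\partial g_i(0)=\mathbb R$. If $J_i\ge1$, divide $[-R,R]$ into $J_i$ cells of length $D_i=2R/J_i$, and call their endpoints nodes. On a cell $[z,z+D_i]$ set
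$$g_i(u_i):=\tfrac12(1-\alpha)\omega_i(u_i-z)(z+D_i-u_i),$$
and let $g_i=+\infty$ outside $[-R,R]$.

The derivative jumps upward at the interior nodes, so $g_i$ is $(1-\alpha)\omega_i$-semiconvex. At every node, $\partial g_i$ contains all numbers of modulus at most $(1-\alpha)\omega_iD_i/2$. At $-R$ it also contains all negative numbers, and at $R$ all positive numbers.

(i) Take $\alpha=1/n$ and $J_i=\lceil n\omega_iR/\sigma\rceil$. The *pieces* of coordinate $i$ are its nodes and the closed central intervals of length $(1-\alpha)D_i$ in its cells. Let $C_0,\dots,C_{M-1}$ be all the products of pieces. Distinct products are a positive $\|\cdot\|_{\Omega'}$-distance apart. We may therefore take $\theta_0=0$ and choose $\delta$ so small that (4.2) holds and $M\delta\le\sigma/n$.

Both densities are at least $(1-\alpha)/(2\sigma)$ on $[-\sigma/n,\sigma/n]$. Suppose $J_i\ge1$, and put $\gamma_i:=(1-\alpha)^2\omega_iR/J_i\le\sigma/n$. The image under $\partial g_i$ of each of the $2J_i+1$ pieces contains $[-\gamma_i,\gamma_i]$, and the two end nodes also cover the two tails. Hence
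$$\sum_{\text{pieces }P}\mathbb P\big(c_i\in\partial g_i(P)\big)\ge1+2J_i\,\mathbb P(|c_i|\le\gamma_i)\ge(1-\alpha)^3\Big(1+\frac{2\omega_iR}\sigma\Big).$$
If $J_i=0$, then $\omega_i=0$ and the sum equals $1$, so the final bound holds as well.

The events (4.3) are disjoint for distinct $j$, and each interval $(\theta_j,\theta_j+\delta)$ has probability at least $\delta/(4\sigma)$. By independence and $(1-1/n)^{n-1}\ge1/e$, their union has probability at least
$$\frac\delta{4e^3\sigma}\prod_{i<n}\Big(1+\frac{2\omega_iR}\sigma\Big).$$
On this event, the count along the run of Lemma 4.1 is a Borel function of $c_n$. Fatou's lemma gives the lower bound $\mathcal K\ln2/(4e^3)\ge\mathcal K/120$.

(ii) Take $\alpha=1/2$ and $J_i=\lfloor\omega_iR/(2\sigma)\rfloor$. Then $\omega_iD_i\ge4\sigma$ whenever $J_i\ge1$, so $\partial g_i$ contains $[-\sigma,\sigma]$ at every node. Let the $C_j$ be the $M=\prod_{i<n}(J_i+1)$ points of the product grid, in lexicographic order. Set $\theta_0=-\sigma$ and $\delta=2\sigma/M$.

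If the points numbered $j$ and $j'$ are $a_i$ cells apart in coordinate $i$, then
$$|j-j'|\,\delta R\le\sum_i\frac{2\sigma Ra_i}{J_i+1}\le\sum_i\sigma D_ia_i\le\frac14\sum_i\omega_iD_i^2a_i^2,$$
where the sums run over $i$ with $J_i\ge1$. Thus (4.2) holds. Almost every $c\in[-\sigma,\sigma]^n$ satisfies (4.3) for some $j$. Lemma 4.1 gives the lower bound $\beta RM\ln2/(2\sigma)\ge\beta RM/(3\sigma)$. □

Part (i) relies on rare perturbations, whereas part (ii) has probability one under uniform noise. In both parts the starting point depends on $c$. For lower semicontinuous functions this dependence can be removed: the iteration can be made to read the digits of $c_n$ and move to the matching segment.

**Theorem 4.3.** *Let $\nu:=\lfloor\beta R/(30\sigma)\rfloor\ge n\ge2$. There are a proper, lower semicontinuous, semialgebraic function $f_1$ with domain in $X$, and a point $x^0$, with the following property. For almost every $c\in[-\sigma,\sigma]^n$, the sequence (4.1) from $x^0$ is unique and*
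$$\lim_{\varepsilon\downarrow0}\frac{T(\varepsilon)}{\log(1/\varepsilon)}\ge3\nu^n.$$

*Proof.* Measure lengths in units of $20\sigma/\beta$, rescale the objective and translate. It then suffices to take $\beta=1$ and $\sigma=1/20$, and to construct $f_1$ with domain in $[0,3\nu]^n$. Put $d=n-1$, and let $\mathbf e_i$ be the coordinate vectors.

*The instance.* For a word $a=(a_1,\dots,a_\ell)\in\{1,\dots,\nu\}^\ell$ with $0\le\ell\le d$, set
$$u(a):=(3a_1,\dots,3a_\ell,0,\dots,0)\in\mathbb R^d,$$
$$\theta(a):=\sigma-2\sigma\Big(\nu^{-\ell}+\sum_{i\le\ell}(a_i-1)\nu^{-i}\Big).$$
Let $I(a):=(\theta(a),\theta(a)+2\sigma\nu^{-\ell})$. Then $I(\emptyset)=(-\sigma,\sigma)$, and $I(a,1),\dots,I(a,\nu)$ subdivide $I(a)$ from right to left. We exclude the finitely many values of $c_n$ that are endpoints of these intervals.

Let $\Lambda(x):=-\sum_{i\le d}x_i-x_n/2$ and $\kappa:=2\sigma\nu^{-d}/(\nu-1)$. The function $f_1$ is $+\infty$ except at the following points:

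- $P(a,j):=(u(a),2\ell)+j\mathbf e_{\ell+1}$, for $\ell<d$ and $j=1,\dots,3\nu$, where $f_1=\Lambda$;
- $Q(a):=(u(a),2\ell-1)$, for $1\le\ell\le d$, where $f_1=\Lambda+\theta(a)$;
- $Q(a)+\tau\mathbf e_n$, for $\ell=d$ and $0<\tau\le\nu-1$, where $f_1=f_1(Q(a))+\theta(a)\tau+\kappa\tau^2/2$.

The domain is a finite union of points and closed segments, on which $f_1$ is continuous. It lies in $[0,3\nu]^n$ because $\nu\ge n$. We start at $x^0=P(\emptyset,1)$.

*Scores.* Up to a constant, a step from $x$ minimizes over $z\in\operatorname{dom}f_1$ the score
$$\sum_{i\le d}\phi_i(z_i-x_i)+\psi(z_n-x_n)+(f_1-\Lambda)(z),$$
where $\phi_i(h)=h^2/2-(1+c_i)h$ and $\psi(h)=h^2/2-(1/2+c_n)h$. For integer $h$,
$$-0.55\le\phi_i(1)\le-0.45,\qquad\phi_i(h)\ge-0.1\ \ (h\ne1),\qquad\phi_i(3h)\ge1.35|h|,$$
$$\psi(0)=0,\qquad\psi(1)=-c_n,\qquad\psi(h)\ge0.9\ \ (h\ne0,1).$$
Among its first $d$ coordinates, a point $P$ has at most one that is not a multiple of $3$, and a point $Q$ has none.

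If $x_n\le2d-2$, the score of a segment point $Q(a')+\tau\mathbf e_n$ exceeds that of $Q(a')$ by at least $(1+\theta(a')-c_n)\tau>0$. So in the first two cases below, only points $P$ and $Q$ compete.

*Case 1: $x=P(a,j)$ with $j<3\nu$.* The point $P(a,j+1)$ has score $\phi_{\ell+1}(1)\le-0.45$. Every other point with $z_n=x_n$ has a strictly larger score. A point with $z_n-x_n\notin\{0,1\}$ has score at least $0.9-1.1-0.05=-0.25$.

A point with $z_n=x_n+1$ is of type $Q$. Its score is at least $-0.2$, unless $j+1=3i$ and the point is $Q(a,i)$. In that event its score is $\phi_{\ell+1}(1)+\theta(a,i)-c_n$. Hence the next iterate is $Q(a,i)$ if $j+1=3i$ and $c_n>\theta(a,i)$, and it is $P(a,j+1)$ otherwise.

*Case 2: $x=Q(a)$ with $\ell<d$.* The point $P(a,1)$ has score at most $-0.4$, and it is strictly best among the points with $z_n=x_n+1$. Points with $z_n=x_n$ have score at least $-0.05$. All others have score at least $0.9-0.55-0.05=0.3$. Hence the next iterate is $P(a,1)$.

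Suppose $c_n\in I(a)$. The first $i$ with $c_n>\theta(a,i)$ exists, because $\theta(a,\nu)=\theta(a)$, and it satisfies $c_n\in I(a,i)$. By induction, the sequence reaches the point $Q(a)$ with $\ell=d$ and $c_n\in I(a)$.

*Case 3: $x=Q(a)+\tau\mathbf e_n$ is this iterate or a later one on its segment.* By descent, $F_c(x)\le F_c(Q(a))$. Let $z_n\le2d-2$. Seen from $Q(a)$, the point $z$ has score at least $0.3$, while $Q(a)$ has score at most $0.05$. Since $\|z-x\|\ge\|z-Q(a)\|$,
$$F_c(z)+\tfrac12\|z-x\|^2>F_c(Q(a))\ge F_c(x),$$
so $z$ is not selected.

For another word $a'$ of length $d$, the score of $Q(a')+\tau'\mathbf e_n$ exceeds that of $Q(a)+\tau'\mathbf e_n$ by
$$\sum_i\phi_i\big(3(a_i'-a_i)\big)+\big(\theta(a')-\theta(a)\big)(1+\tau')\ge(1.35-0.1)\sum_i|a_i'-a_i|>0.$$
Here we used $1+\tau'\le\nu$ and $|\theta(a')-\theta(a)|\le2\sigma\nu^{-1}\sum_i|a_i'-a_i|$. Thus the sequence stays on its segment.

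On that segment, $F_c$ is minimized at $\tau^*=(c_n-\theta(a))/\kappa\in(0,\nu-1)$, and the successive steps have lengths $\kappa\tau^*(1+\kappa)^{-j}$, $j\ge1$. All earlier steps have length at least $1$. The limit in the theorem is therefore
$$\frac1{\log(1+\kappa)}\ge\frac{\ln2}\kappa=10(\ln2)\,\nu^{n-1}(\nu-1)\ge3\nu^n.\qquad\square$$

## 5 Extensions

Lemma 3.5 uses only (3.2), (3.3) and (3.4), so it applies to any method with these properties. For example, let $F=f_1+\varphi$, where $\nabla\varphi$ is $L$-Lipschitz. The proximal gradient method is
$$x^k\in\operatorname{argmin}_x\Big\{f_1(x)+\langle\nabla\varphi(x^{k-1})-c,x\rangle+\frac\beta2\|x-x^{k-1}\|^2\Big\},\qquad x^0\in\operatorname{dom}f_1. \tag{5.1}$$

**Theorem 5.1.** *Let $f_1$ be proper and lower semicontinuous, and let Assumption 3.1(iii)–(v) hold for this $F$. Then (3.7) and (3.8) hold for (5.1), with $s_k=\|x^k-x^{k-1}\|$. Theorems 4.2 and 4.3 also hold for (5.1), under their stated hypotheses.*

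*Proof.* Take $\Psi_k=F_c(x^k)$, so that (3.3) is immediate. Comparing $x^k$ with $x^{k-1}$ in (5.1) and using (2.3) gives a decrease of at least $(\beta-L)s_k^2/2$. This implies (3.2).

For (3.4), repeat the proof of Lemma 3.4 with
$$h(x)=\varphi(x)-\langle\nabla\varphi(x^{k-1}),x\rangle-\tfrac\beta2\|x-x^{k-1}\|^2.$$
Its gradient is $(\beta+L)$-Lipschitz, and $\|\nabla h(x^k)\|\le(\beta+L)s_k$. Finally, (5.1) with $\varphi=0$ is (4.1). □

## 6 Conclusions

Under Assumption 3.1, a random linear perturbation replaces the unknown KL data in the analysis of ADMM by the explicit quantity $\mathcal K$. For semiconvex problems with $n\ge2$ and $\omega_1<\beta$, the worst-case asymptotic expected cost of a digit lies between $\mathcal K/120$ and $10^4n^3\mathcal K$, when the starting point may depend on the perturbation. This cost is therefore polynomial in $n$ and $\beta R/\sigma$ exactly when the product in (1.4) is.

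The bounds concern approximate critical points of the perturbed problem and do not assert local minimality. We have not determined the optimal power of $n$. Nor do we know whether the product in (1.4) is attained for every spectrum when the starting point is fixed before the perturbation is drawn.
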